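# Global Convergence of Policy Gradient with Brownian-Increment Feedback for a Class of Nonconvex Path-Dependent McKean–Vlasov Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bokanowski, Chassagneux, Li and Reisinger solve path-dependent McKean–Vlasov control problems by training a neural network on the past Brownian increments. Their error bounds concern the infimum of a nonconvex objective. This paper gives conditions under which training reaches that infimum. The data are smooth, with bounded derivatives in the path, the control cost is strongly convex, and the law enters through the cost. The control acts linearly on the drift, in directions reached by the noise, which may be degenerate. We assume neither convexity in the path nor a short horizon. First, if the cost is convex in the law, the Euler objective satisfies a global Polyak–Łojasiewicz inequality over open-loop controls, uniformly in small time steps. Neither this convexity nor the condition on the noise can be dropped. Second, under the same conditions, stochastic gradient descent on shallow ReLU networks, fed with normalised and randomly padded increments, approaches the global optimum at a polynomial rate. This holds with high probability for polynomially large width and batch size, with exponents that depend on the grid. Without convexity in the law, training finds approximate Nash equilibria of the associated potential game.

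## 1 Introduction

In mean-field control, a planner steers a large population whose costs depend on its own distribution. Averages and delays make the problem path-dependent, and dynamic programming then takes place on a space of measures on paths [10]. Direct optimisation over parametrised policies is one of the few practical approaches.

Bokanowski, Chassagneux, Li and Reisinger [4] made this approach quantitative. They write the policy as a function of the initial state and the Brownian increments, bound the time-step and particle errors, and train a neural network by stochastic gradients. Their theorems compare infima. They leave open whether training comes close to the infimum.

There are two reasons to doubt that it does. A function of the increments is an open-loop control, so a vanishing gradient expresses only Pontryagin's necessary condition. Without noise, that condition can have many non-optimal solutions. Moreover, a network sees the gradient through a compact kernel, and might stall while the gradient is large but oscillatory.

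**Our work.** We remove both obstacles for the class of problems described in the abstract and specified in Section 2.

- We show that the squared norm of the open-loop gradient is comparable to the gain available to a deviating agent. If the cost is convex in the law, it also bounds the optimality gap (Theorem 3.1). The constants do not depend on the time step $h\le h_0$, and the second bound passes to continuous time (Corollary 3.2).
- We show that the conclusion can fail if the noise misses a controlled direction, or if the cost is not convex in the law (Proposition 3.3).
- We analyse stochastic gradient descent on two-layer ReLU networks with Gaussian hidden weights, fresh particles and all weights trained. Under convexity in the law, the $k$-th iterate is optimal for the continuous-time problem up to
$$C\sqrt{h\log(2/h)}+C_\pi(\eta k)^{-\gamma},$$
where $\eta$ is the learning rate and $C_\pi,\gamma>0$ depend on the grid. Without that convexity, the best iterate approaches equilibrium at a logarithmic rate (Theorem 4.1).

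The first result rests on a two-sided Hessian bound for the discrete path-dependent value function. The dangerous term in the Hessian is dominated by the variance of a martingale increment, and these variances telescope. The training result rests on the fact that the gradient cannot oscillate much faster than the control itself. The gradient in parameter space is therefore bounded below by a quantity that decays only like the inverse of the norm of the output weights. This borderline decay still forces convergence.

Our assumptions and those of [4] are not nested. Their linear-quadratic benchmark has quadratic costs and is not covered. The law may enter the dynamics only in the centralised setting of Remark 4.2. The networks work in the lazy regime, and we make no claim of avoiding the curse of dimensionality.

**Related work on learning methods for mean-field control.** Neural policies for stochastic control go back at least to [15]. The analyses in [5, 7, 16] bound approximation, discretisation or statistical errors. For gradient-type methods over open-loop controls, convergence to an optimum is known under convexity [1, 20], or when regularisation compensates for negative curvature [14]. Reference [14] also treats particular models beyond that regime. For general nonconvex problems, [18] obtains asymptotic validity of the maximum principle. For feedback controls, see [12] for linear-quadratic problems, [26] for linear convergence under structural or smallness conditions, and [27] for Markovian elliptic problems under regularity assumptions on the controls.

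In the Markovian, uniformly elliptic case, uniqueness of critical points can be read from the theory of forward–backward equations [11, 24]. This is the closest qualitative precursor of Theorem 3.1. We also borrow the performance-difference identity [19], the linearisation of monotone problems [21], Polyak's descent argument [25], and the linearisation of wide networks [9, 17]. Weighting a gradient by the norm of the parameter recalls Cerami's condition [8]. To our knowledge, the global open-loop inequality and the convergence of network training are new for nonconvex path-dependent problems.

**Related work on path-dependent mean-field control.** Dynamic programming is developed in [10], and finite-population rates are proved in [22]. Bai, Chaintron, Ren and Wang [3] study gradient and mirror flows on path space. Their control is a functional of the controlled path, and their geometry moves with its law. Ours is a functional of the noise, in the fixed Hilbert geometry used by the Brownian-increment method of [4].

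**Organization.** Section 2 sets up the problem and its Euler scheme. Section 3 studies the landscape of the discrete objective, and Section 4 studies training. Section 5 contains the remaining proofs.

**Notation.** We write $\mathscr C=C([0,T];\mathbb R^d)$, with the supremum norm, and $\mathcal W_2$ for the associated Wasserstein distance. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the operator norm of a derivative. On $E_n=(\mathbb R^d)^{n+1}$ we put $|x|=\max_i|x_i|$, and $x_{[n]}=(x_0,\dots,x_n)$. The norm of $L^2(\mathbb P)$ is $\|\cdot\|_2$.

## 2 Path-dependent McKean–Vlasov Control

### 2.1 Problem setup

Let $W$ be a $d_W$-dimensional Brownian motion and $\mathcal G$ an independent $\sigma$-field, rich enough to carry the auxiliary variables used below. Let $\mathcal F_t$ be the completion of $\mathcal G\vee\mathcal F^W_t$, and fix $\xi\in L^2(\mathcal G;\mathbb R^d)$. Let $\mathcal A$ be the Hilbert space of progressively measurable $\mathbb R^{d_A}$-valued processes with $\|\alpha\|^2=\mathbb E\int_0^T|\alpha_t|^2dt<\infty$. We consider
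$$d\mathcal X_t=\big(b(t,\mathcal X)+B\alpha_t\big)dt+\sigma(t,\mathcal X)\,dW_t,\qquad \mathcal X_0=\xi,$$
$$J(\alpha)=\mathbb E\int_0^T L(\alpha_t)\,dt+G\big(\mathcal L(\mathcal X)\big),\qquad V=\inf_{\mathcal A}J .$$
The functional $G$ contains all running and terminal costs of the state.

**Assumption 2.1** (Regularity). There are constants $0<\lambda\le\Lambda$ with the following properties.

(i) The maps $b,\sigma$ are measurable, non-anticipative and $C^2$ in $x\in\mathscr C$. The quantities $|B|$, $|b(t,0)|$, $|\sigma|$ and the first two $x$-derivatives of $b,\sigma$ are bounded by $\Lambda$. For $\varphi\in\{b,\sigma\}$ and $s\le t$,
$$|\varphi(t,x_{\cdot\wedge s})-\varphi(s,x)|\le\Lambda(1+\|x\|_\infty)\sqrt{t-s}.$$

(ii) $L$ is $C^2$, $L(0)=0$, $\nabla L(0)=0$, and $\lambda I\le D^2L\le\Lambda I$.

(iii) For each $\mu\in\mathcal P_2(\mathscr C)$ there is $g_\mu\in C^2(\mathscr C)$, with $g_\mu(0)=0$, such that
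$$G(\nu)-G(\mu)=\int_0^1\!\!\int g_{\mu+r(\nu-\mu)}\,d(\nu-\mu)\,dr,$$
$$|Dg_\mu|+|D^2g_\mu|\le\Lambda,\qquad |Dg_\mu(x)-Dg_\nu(x)|\le\Lambda\mathcal W_2(\mu,\nu).$$

**Assumption 2.2** (The noise covers the control). $BB^\top\le\Lambda\,\sigma\sigma^\top(t,x)$ for all $(t,x)$.

**Assumption 2.3** (Convexity in the law). $G(\nu)\ge G(\mu)+\int g_\mu\,d(\nu-\mu)$ for all $\mu,\nu$.

**Remark 2.1.** Assumption 2.2 allows degenerate noise, for instance when force and noise both act on a velocity. Assumption 2.3 is Lasry–Lions monotonicity. It holds for
$$G(\mu)=\int g\,d\mu+\int_0^T\!\!\iint e^{-|x_t-y_t|^2}\mu(dx)\mu(dy)\,dt$$
with any $g\in C^2(\mathscr C)$ that has bounded derivatives. These assumptions do not make $J$ convex. Take $\mathcal X=W+\int\alpha\,dt$ in dimension one, $L(a)=a^2/2$ and $G(\mu)=\kappa\int\cos x_T\,d\mu$. The second derivative of $J$ at $0$ in the direction $1$ is $T-\kappa T^2e^{-T/2}$, which is negative for large $\kappa$.

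### 2.2 Discrete-time control problem

Let $h=T/N\le1$, $t_n=nh$, $\Delta W_{n+1}=W_{t_{n+1}}-W_{t_n}$ and $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_{t_n}]$. We identify $x\in E_n$ with its linear interpolation, frozen after $t_n$. This is an isometry into $\mathscr C$. Put $b_n=b(t_n,\cdot)$, $\sigma_n=\sigma(t_n,\cdot)$, and
$$\Psi_n(x,a,w)=\big(x,\ x_n+hb_n(x)+hBa+\sigma_n(x)w\big)\in E_{n+1}.$$
We write $D\Psi_n$ and $D^2\Psi_n$ for derivatives in $x$. They do not depend on $a$.

Let $\mathcal A^\pi\subset\mathcal A$ be the closed subspace of controls equal to an $\mathcal F_{t_n}$-measurable $\alpha_n$ on each $[t_n,t_{n+1})$. The Euler scheme $X=X^\alpha$ and its objective are
$$X_0=\xi,\qquad X_{[n+1]}=\Psi_n(X_{[n]},\alpha_n,\Delta W_{n+1}),$$
$$\bar J(\alpha)=h\sum_{n<N}\mathbb E L(\alpha_n)+G(\mathcal L(X)),\qquad \bar V=\inf_{\mathcal A^\pi}\bar J .$$
Until Section 4, $C$ depends only on $\lambda,\Lambda,T$ unless stated otherwise. The next three results are standard in nature and are proved in Section 5.

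**Lemma 2.2.** Let $y,\mathsf b,\mathsf s$ be adapted, with $y_{n+1}=y_n+h\mathsf b_n+\mathsf s_n\Delta W_{n+1}$ for $n\ge j$. Suppose that $|\mathsf b_n|\le C|y_{[n]}|+e_n$ and $|\mathsf s_n|\le C|y_{[n]}|+e'_n$, with $e_n,e_n'\ge0$. Then, for $r\in\{1,2\}$ and $n\ge j$,
$$\mathbb E_j|y_{[n]}|^r\le C\,\mathbb E_j\Big[|y_{[j]}|^r+\Big(h\sum_{i=j}^{n-1}e_i\Big)^r+\Big(h\sum_{i=j}^{n-1}e_i'^2\Big)^{r/2}\Big].$$

Under Assumption 2.1, the lemma gives $\|X^\alpha-X^{\alpha'}\|_2\le Ch\sum_i\|\alpha_i-\alpha_i'\|_2$. Since $G$ is $\Lambda$-Lipschitz for $\mathcal W_2$,
$$\bar J(\alpha)\ge\bar J(0)+\tfrac\lambda2\|\alpha\|^2-C\|\alpha\|.\tag{2.1}$$
The same coercivity bound holds for $J$.

**Proposition 2.3.** Under Assumption 2.1, put $\varepsilon_h=\sqrt{h\log(2/h)}$. There is a constant $C$, depending on the data but not on the grid, such that
$$|J(\alpha)-\bar J(\alpha)|\le C(1+\|\alpha\|)\varepsilon_h\quad(\alpha\in\mathcal A^\pi),\qquad |V-\bar V|\le C\varepsilon_h .$$

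Back-propagation computes the vector $p_n=p_n(\alpha)\in\mathbb R^d$ defined by
$$p_n\cdot v=Dg_\mu(X)\,D\Psi_{N-1}\cdots D\Psi_{n+1}\,(0,\dots,0,v),\qquad \mu=\mathcal L(X),\tag{2.2}$$
where $D\Psi_i$ is evaluated at $(X_{[i]},\Delta W_{i+1})$.

**Proposition 2.4.** Under Assumption 2.1, $\bar J$ is differentiable on $\mathcal A^\pi$, with
$$\nabla_n\bar J(\alpha)=\nabla L(\alpha_n)+B^\top\mathbb E_n[p_n],$$
$$\big\|\mathbb E_n[p_n(\alpha)-p_n(\alpha')]\big\|_2\le Ch\sum_{i<N}\|\alpha_i-\alpha'_i\|_2 .\tag{2.3}$$
In particular, $\nabla\bar J$ is $C$-Lipschitz.

We shall use the usual descent inequality. If $\nabla F$ is $C$-Lipschitz on a Hilbert space and $0<\eta\le1/C$, then for all $x,e$,
$$F\big(x-\eta(\nabla F(x)+e)\big)\le F(x)-\tfrac\eta2\|\nabla F(x)\|^2+\tfrac\eta2\|e\|^2.\tag{2.4}$$

## 3 Landscape of the Open-Loop Objective

For a path cost $g$, let $\bar J^g(\beta)=\mathbb E[h\sum_nL(\beta_n)+g(X^\beta)]$. The *exploitability* of $\alpha$ is
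$$\mathcal E(\alpha)=\bar J^{g_\mu}(\alpha)-\inf_{\mathcal A^\pi}\bar J^{g_\mu},\qquad\mu=\mathcal L(X^\alpha).$$
It is the most that one agent can gain by deviating in the mean-field game with potential $G$. It vanishes exactly at Nash equilibria.

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 hold. There are $h_0,C>0$, depending only on $\lambda,\Lambda,T$, such that the following holds for $h\le h_0$ and all $\alpha\in\mathcal A^\pi$.

(i) $C^{-1}\|\nabla\bar J(\alpha)\|^2\le\mathcal E(\alpha)\le C\|\nabla\bar J(\alpha)\|^2$.

(ii) If Assumption 2.3 also holds, then $\bar J$ has a unique critical point $\alpha^*$, and
$$C^{-1}\|\alpha-\alpha^*\|^2\le\bar J(\alpha)-\bar V\le C\|\nabla\bar J(\alpha)\|^2.\tag{3.1}$$
Moreover, $\alpha^*_n=\psi_n(X^{\alpha^*}_{[n]})$ for maps $\psi_n$ that are bounded by $C$ and $C$-Lipschitz.

**Corollary 3.2.** Suppose that Assumptions 2.1–2.3 hold.

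(i) Let $h\le h_0$ and $0<\eta\le1/C$. For any $\alpha^0,e^k\in\mathcal A^\pi$, the iteration $\alpha^{k+1}=\alpha^k-\eta(\nabla\bar J(\alpha^k)+e^k)$ satisfies
$$\bar J(\alpha^{k+1})-\bar V\le(1-\eta/C)\big(\bar J(\alpha^k)-\bar V\big)+\tfrac\eta2\|e^k\|^2.$$

(ii) In continuous time, every $\alpha\in\mathcal A$ satisfies
$$J(\alpha)-V\le C\Big(\limsup_{\beta\to\alpha}\frac{(J(\alpha)-J(\beta))_+}{\|\beta-\alpha\|}\Big)^2.$$

Thus exact gradient descent converges linearly from every starting point, at a rate independent of the mesh. The next result concerns the two structural assumptions.

**Proposition 3.3.** Let $b=0$, $\xi=0$, $L(a)=|a|^2/2$, and let $\sigma$ be constant. In each case below there is a $G$ satisfying Assumption 2.1(iii) such that, on every grid, $\alpha=0$ is a critical point and a local minimiser in $L^\infty$, while $\bar J(0)\ge\bar V+1$.

(i) Assumption 2.2 fails for every $\Lambda$. Here $G$ can be taken linear.

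(ii) $d=d_W=d_A=1$ and $B=\sigma=1$. Here $G$ violates Assumption 2.3.

**Proof.** Choose $\phi\in C_b^2(\mathbb R)$ that vanishes near $0$ and has $\phi(T)=-1-T/2$. In case (i), choose $v$ with $\sigma^\top v=0$ and $|B^\top v|=1$, and set $G(\mu)=\int\phi(v\cdot x_T)\,d\mu$. In case (ii), set $v=1$ and $G(\mu)=\phi(\int x_T\,d\mu)$. In both cases $\bar J(\alpha)=\|\alpha\|^2/2$ for uniformly small $\alpha$, whereas the constant control $B^\top v$ costs $-1$. ∎

### 3.1 Regularity of the value function

Fix $g\in C^2(E_N)$ with $|Dg|,|D^2g|\le\Lambda$. Define $u_N=g$ and
$$Q_n(x,a)=hL(a)+\mathbb E\,u_{n+1}\big(\Psi_n(x,a,\Delta W_{n+1})\big),\qquad u_n(x)=\inf_aQ_n(x,a).$$

**Lemma 3.4.** Under Assumptions 2.1 and 2.2, there is $h_0=h_0(\lambda,\Lambda,T)$ such that, for $h\le h_0$, each $u_n$ is $C^2$ with $|Du_n|+|D^2u_n|\le C$. The function $Q_n(x,\cdot)$ has a unique minimiser $\psi_n(x)$, and
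$$\tfrac{\lambda h}2I\le\partial_a^2Q_n\le ChI,\qquad|D_x\partial_aQ_n|\le Ch,\qquad|\psi_n|+|D\psi_n|\le C.\tag{3.2}$$

**Proof.** We determine $C_*\ge\Lambda$ below and set $h_0=\min\{1,\lambda/(2\Lambda^2C_*)\}$. We argue by backward induction. Assume that, for $i>n$, the function $u_i$ is $C^2$, Lipschitz, and satisfies $|D^2u_i|\le C_*$. In Steps 1–3, $C$ does not depend on $C_*$.

**Step 1. Differentiating the recursion.** For $n\le i<N$, the function $Q_i$ is $C^2$ and
$$\partial_a^2Q_i\ge(h\lambda-h^2\Lambda^2C_*)I\ge\tfrac{\lambda h}{2}I .$$
By the implicit function theorem, its minimiser $\psi_i$ is $C^1$ and $u_i$ is $C^2$. With all terms evaluated at $a=\psi_i(x)$,
$$Du_i=D_xQ_i,\qquad D^2u_i[v,v]=D_x^2Q_i[v,v]-\big(D_x\partial_aQ_i[v]\big)^\top(\partial_a^2Q_i)^{-1}D_x\partial_aQ_i[v].\tag{3.3}$$

Fix $x,v\in E_n$ with $|v|=1$. Let $X$ start from $X_{[n]}=x$ and use the feedbacks $\psi_i$. Define its variations with the control frozen:
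$$\dot X_{[i+1]}=D\Psi_i\dot X_{[i]},\qquad\ddot X_{[i+1]}=D\Psi_i\ddot X_{[i]}+D^2\Psi_i[\dot X_{[i]},\dot X_{[i]}],$$
with $\dot X_{[n]}=v$ and $\ddot X_{[n]}=0$. Lemma 2.2 gives $\mathbb E|\dot X|^2+\mathbb E|\ddot X|\le C$.

**Step 2. First derivative.** By (3.3), $Y_i=Du_i(X_{[i]})[\dot X_{[i]}]$ is a martingale. Its terminal value is $Dg(X)[\dot X]$, so $\mathbb EY_N^2\le C$. In particular $|Du_n|\le C$. The same argument, started at $i\ge n$, gives $|Du_i|\le C$.

**Step 3. Second derivative.** Let $\partial_{i+1}$ denote the gradient in the last coordinate of $E_{i+1}$. Put
$$z_i=\mathbb E_i\big[D\partial_{i+1}u_{i+1}(X_{[i+1]})[\dot X_{[i+1]}]\big],$$
$$\Xi_i=D^2u_i(X_{[i]})[\dot X_{[i]},\dot X_{[i]}]+Du_i(X_{[i]})[\ddot X_{[i]}].$$
Then $D_x\partial_aQ_i[\dot X_{[i]}]=hB^\top z_i$. By (3.3) and the chain rule,
$$0\le\mathbb E_i\Xi_{i+1}-\Xi_i\le\frac{2h}\lambda|B^\top z_i|^2.\tag{3.4}$$

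Conditionally on $\mathcal F_{t_i}$, write $Y_{i+1}=\phi(\Delta W_{i+1})$. Differentiation in the increment gives
$$\mathbb E_i\nabla\phi=\sigma_i^\top z_i+\big(D\sigma_i[\dot X_{[i]}]\big)^\top\mathbb E_i\,\partial_{i+1}u_{i+1}.$$
Gaussian integration by parts and Bessel's inequality give the classical variance bound [6]
$$h|\mathbb E_i\nabla\phi|^2=h^{-1}\big|\mathbb E_i[\phi\,\Delta W_{i+1}]\big|^2\le\mathbb E_i(Y_{i+1}-Y_i)^2.$$
Assumption 2.2 and Step 2 now yield
$$h|B^\top z_i|^2\le\Lambda h|\sigma_i^\top z_i|^2\le C\,\mathbb E_i(Y_{i+1}-Y_i)^2+Ch|\dot X_{[i]}|^2.$$
Martingale increments are orthogonal, so $h\sum_i\mathbb E|B^\top z_i|^2\le C$. Summing (3.4), we obtain
$$|D^2u_n(x)[v,v]|=|\Xi_n|\le\mathbb E|\Xi_N|+C\le C .$$
By polarisation, $|D^2u_n|\le C$. We take $C_*$ to be the maximum of this constant and $\Lambda$, which closes the induction.

**Step 4. Conclusion.** The bounds on $Q_n$ in (3.2) follow from $|D^2u_{n+1}|\le C_*$ and $\mathbb E|D\Psi_nv|\le C|v|$. Finally,
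$$\nabla L(\psi_n)=-B^\top\mathbb E\,\partial_{n+1}u_{n+1},\qquad D\psi_n=-(\partial_a^2Q_n)^{-1}D_x\partial_aQ_n,$$
which gives the bounds on $\psi_n$. ∎

### 3.2 Proof of Theorem 3.1

**Step 1. Linear costs.** Let $g$ be as above and put $A_n(x,a)=Q_n(x,a)-u_n(x)$. Telescoping gives, for every $\alpha\in\mathcal A^\pi$,
$$\bar J^g(\alpha)=\mathbb Eu_0(\xi)+\sum_{n<N}\mathbb EA_n(X_{[n]},\alpha_n).\tag{3.5}$$
Thus the control $\alpha^g$ generated by the feedbacks $\psi_n$ is optimal. Set $\zeta_n=\alpha_n-\psi_n(X_{[n]})$. By (3.2),
$$\tfrac\lambda4\|\zeta\|^2\le\bar J^g(\alpha)-\min\bar J^g\le C\|\zeta\|^2.\tag{3.6}$$
Since the $\psi_n$ are Lipschitz, Lemma 2.2 also gives
$$\|\alpha-\alpha^g\|\le C\|\zeta\|.\tag{3.7}$$

We claim that $\|\zeta\|\le C\|\nabla\bar J^g(\alpha)\|$. By (3.3), $D_xA_n(x,a)=D_xQ_n(x,a)-D_xQ_n(x,\psi_n(x))$. Hence (3.2) gives, at $(X_{[n]},\alpha_n)$,
$$\partial_aA_n\cdot\zeta_n\ge\tfrac{\lambda h}2|\zeta_n|^2,\qquad|D_xA_n|\le Ch|\zeta_n|.$$
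Differentiate (3.5) in the direction $\beta_n=e^{2\kappa t_n}\zeta_n$, where $\kappa>0$. By Lemma 2.2, the derivative of $X_{[n]}$ in this direction has $L^2$ norm at most $Ch\sum_{i<n}\|\beta_i\|_2$. With $y_n=e^{\kappa t_n}\|\zeta_n\|_2$, we get
$$\langle\nabla\bar J^g(\alpha),\beta\rangle\ge\frac\lambda2h\sum_ny_n^2-Ch^2\sum_{i<n}e^{-\kappa(t_n-t_i)}y_iy_n\ge\Big(\frac\lambda2-\frac C\kappa\Big)h\sum_ny_n^2.$$
The last step uses $y_iy_n\le(y_i^2+y_n^2)/2$ and $h\sum_{j\ge1}e^{-\kappa jh}\le1/\kappa$.

Take $\kappa=4C/\lambda$. Since $\|\beta\|^2\le e^{2\kappa T}h\sum_ny_n^2$ and $\|\zeta\|^2\le h\sum_ny_n^2$, the claim follows with constant $4e^{\kappa T}/\lambda$.

**Step 2. Proof of (i).** For $\mu=\mathcal L(X^\alpha)$, Proposition 2.4 shows that $\nabla\bar J(\alpha)=\nabla\bar J^{g_\mu}(\alpha)$. The upper bound follows from the claim and (3.6). The lower bound follows from (2.4), applied to $\bar J^{g_\mu}$.

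**Step 3. Proof of (ii).** Assumption 2.3 implies, for all $\beta$,
$$\bar J(\beta)-\bar J(\alpha)\ge\bar J^{g_\mu}(\beta)-\bar J^{g_\mu}(\alpha)\ge-\mathcal E(\alpha).\tag{3.8}$$
Together with (i), this gives the right inequality in (3.1).

By (2.4), exact gradient descent with a small step then reduces the gap geometrically, and its step lengths are summable. It therefore converges to a minimiser $\alpha^*$. Let $\mu^*$ be the law of its state and $g^*=g_{\mu^*}$. By (i), $\alpha^*$ minimises $\bar J^{g^*}$, so $\alpha^*=\alpha^{g^*}$ by (3.6) and (3.7). The first inequality in (3.8), based at $\alpha^*$, combined with (3.6) and (3.7), gives the left inequality in (3.1). Uniqueness of the critical point follows from (3.1). ∎

## 4 A Fully Implementable Scheme

### 4.1 Neural network parametrisation

Assume that $\xi$ is a Lipschitz function of a $\mathcal G$-measurable standard Gaussian vector $Z_0\in\mathbb R^{d_0}$, where $d_0\ge1$. This covers deterministic and Gaussian initial states, and uniform laws on boxes. Put $Z_n=\Delta W_n/\sqrt h$ for $n\ge1$. Let $U_n=\Phi(Z_n)$, where the normal distribution function $\Phi$ acts on each coordinate. The input at step $n$ is
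$$I_n=(U_0,\dots,U_n,\tilde U_n)\in\mathbb I=[0,1]^{d_I},\qquad d_I=d_0+(N-1)d_W .$$
The padding $\tilde U_n$ fills the slots of the increments not yet observed. The vectors $\tilde U_n$ are uniform, $\mathcal G$-measurable, and independent of each other and of $Z_0$. Padding in this way gives all networks the same input law, and hence the same kernel.

We use one network of width $m$ per time step:
$$\alpha_n^\theta=\frac1{\sqrt m}\sum_{j=1}^mc_{n,j}\,(w_{n,j}\cdot\bar I_n)_+,\qquad\bar I_n=(I_n,1),\qquad\theta=(c,w).$$

> **Algorithm 1.** Set $c^0=0$ and draw the $w^0_{n,j}$ independently from $\mathcal N(0,I)$. For $k=0,\dots,K-1$:
>
> 1. Simulate $M$ fresh independent copies $(X^i,\alpha^i)$ of the Euler scheme under $\alpha^{\theta^k}$.
> 2. Form $\hat J=\frac hM\sum_{i,n}L(\alpha_n^i)+G(\mu^M)$, where $\mu^M=\frac1M\sum_i\delta_{X^i}$.
> 3. Set $\theta^{k+1}=\theta^k-\eta\nabla_\theta\hat J$, taking the derivative of $(\cdot)_+$ at $0$ to be $0$.

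**Theorem 4.1.** Suppose that Assumptions 2.1 and 2.2 hold and that $\xi$ is as above. Fix a grid with $h\le h_0$, where $h_0$ depends only on $\lambda,\Lambda,T$. There are $\eta_0,\gamma,p,C_\pi>0$, depending on the data and the grid, with the following property. Let $0<\eta\le\eta_0$, $K\ge1$, $\delta\in(0,1)$ and
$$m,M\ge C_\pi(K/\delta)^p.$$
Then, with probability at least $1-\delta$, the following bounds hold for all $1\le k\le K$.

(i) $\displaystyle\min_{j<k}\mathcal E(\alpha^{\theta^j})\le C_\pi\big(\log(1+\eta k)\big)^{-1/(2d_I+7)}$.

(ii) If Assumption 2.3 also holds, then
$$\bar J(\alpha^{\theta^k})-\bar V+\|\alpha^{\theta^k}-\alpha^*\|^2\le C_\pi(\eta k)^{-\gamma},$$
$$J(\alpha^{\theta^k})-V\le C\sqrt{h\log(2/h)}+C_\pi(\eta k)^{-\gamma},$$
where $C$ does not depend on the grid.

**Remark 4.2** (General interactions). Consider $P$ agents with independent noises, whose drifts, volatilities and costs depend on their empirical path law. This is a problem in $\mathbb R^{Pd}$ with a *linear* functional $G$, so Assumption 2.3 is automatic. Suppose that the combined data satisfy Assumptions 2.1 and 2.2. Then Theorems 3.1(ii) and 4.1(ii) apply to policies that see the increments of all agents, with no monotonicity of the interaction. All constants, including $h_0$, then depend on $P$. The limit $P\to\infty$ is studied, under its own hypotheses, in [22].

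### 4.2 The gradient seen by the network

In the rest of this section the grid is fixed, the hypotheses of Theorem 4.1 hold, and $C$ may depend on the grid.

Let $\mathcal S\subset\mathcal A^\pi$ be the closed subspace of controls $\alpha_n=\phi_n(I_n)$ with $\phi_n\in L^2(\mathbb I;\mathbb R^{d_A})$. We identify $\alpha$ with $(\phi_n)$. The gradient of $\bar J$ on $\mathcal S$ is the orthogonal projection $R(\alpha)$ of $\nabla\bar J(\alpha)$, namely
$$R_n(\alpha)=\nabla L(\alpha_n)+B^\top\mathbb E[p_n\,|\,I_n].$$
The map $R$ is Lipschitz. Under Assumption 2.3, $\alpha^*\in\mathcal S$. Let $P_\ell$ denote averaging over the $\ell^{d_I}$ equal subcubes of $\mathbb I$. The next two lemmas are proved in Section 5.

**Lemma 4.3.** After decreasing $h_0=h_0(\lambda,\Lambda,T)$, we have $\|\nabla\bar J(\alpha)\|\le C\|R(\alpha)\|$ for all $\alpha\in\mathcal S$.

**Lemma 4.4.** For all $\alpha\in\mathcal S$ and $\ell\ge1$,
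$$\|(I-P_\ell)R(\alpha)\|\le C\big(\|(I-P_\ell)\alpha\|+\ell^{-1/4}\big).$$
Under Assumption 2.3, also $\|(I-P_\ell)\alpha^*\|\le C\ell^{-1/4}$.

Let $Sc=\alpha^{(c,w^0)}$, viewed as a linear map from Euclidean space into $\mathcal S$. Put $\mathcal K_m=SS^*$, and let $\mathcal K$ be its expectation over $w^0$. On each scalar component, $\mathcal K$ is $h$ times the integral operator with kernel $\mathbb E[(w\cdot\bar u)_+(w\cdot\bar u')_+]$, where $w\sim\mathcal N(0,I)$ and $\bar u=(u,1)$.

By homogeneity, this kernel is a constant multiple of the one with $w$ uniform on the sphere. The reproducing kernel Hilbert space of the latter on $\mathbb I$ is $H^s(\mathbb I)$, with equivalent norms, where $s=(d_I+3)/2$; see [23, Theorems 2.3 and 2.5] and the earlier analysis in [2]. Hence
$$\mathcal K^{1/2}:\mathcal S\to H^s\quad\text{is an isomorphism.}\tag{4.1}$$

We need two elementary approximation facts. First, the Poincaré and interpolation inequalities give
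$$\|(I-P_\ell)\phi\|\le C\ell^{-1}\|\phi\|_{H^1},\qquad\|\phi\|_{H^1}\le C\|\phi\|^{1-1/s}\|\phi\|_{H^s}^{1/s}.\tag{4.2}$$
Second, if $\phi=P_\ell\phi$ and $0<\vartheta\le1/4$, there is $\tilde\phi$ with
$$\|\tilde\phi-\phi\|\le\vartheta\|\phi\|,\qquad\|\tilde\phi\|_{H^j}\le C(\ell\vartheta^{-2})^j\|\phi\|\quad(j=1,s).\tag{4.3}$$
To construct it, multiply $\phi$ on each subcube by a smooth cutoff equal to one outside a boundary layer of relative width $\vartheta^2/C$. This gives the bound for integer orders, and interpolation gives it for $j=s$.

**Lemma 4.5.** Let $\alpha$ range over a bounded subset of $\mathcal S$, with $\|\alpha\|_{H^s}\le\rho$. Put $q=4s$, $r=\|R(\alpha)\|$ and $\Delta=\bar J(\alpha)-\bar V$. Then, with $C$ independent of $\rho$,
$$\|\mathcal K^{1/2}R(\alpha)\|\ge\frac{r^{1+q}}{C(1+\rho)}.\tag{4.4}$$
Under Assumption 2.3, moreover,
$$\|\mathcal K^{1/2}R(\alpha)\|\ge\frac{\Delta}{C(\rho+\Delta^{-q})},\tag{4.5}$$
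where the right side is read as $0$ if $\Delta=0$.

**Proof.** Write $R=R(\alpha)$. We have $r,\Delta\le C$, and we may assume $r>0$.

**Step 1. A test function.** Suppose that $\|(I-P_\ell)R\|\le r/4$. Apply (4.3) to $P_\ell R$ with $\vartheta=1/4$. This gives $\phi$ with $\|\phi-R\|\le r/2$ and $\|\phi\|_{H^s}\le C\ell^sr$. By (4.1),
$$r^2/2\le\langle R,\phi\rangle\le C\|\mathcal K^{1/2}R\|\,\ell^sr .$$
Thus $\|\mathcal K^{1/2}R\|\ge r/(C\ell^s)$.

**Step 2. Proof of (4.4).** By (4.2), $\|(I-P_\ell)\alpha\|\le C\rho^{1/s}/\ell$. Lemma 4.4 shows that Step 1 applies with $\ell=\lceil C'(1+\rho)^{1/s}r^{-4}\rceil$, for a large constant $C'$. This gives (4.4).

**Step 3. Proof of (4.5).** Theorem 3.1 and Lemma 4.3 give $\|\alpha-\alpha^*\|\le Cr$ and $\Delta\le Cr^2$. Apply (4.3) to $P_{\ell_0}\alpha^*$, with $\ell_0=\lceil r^{-4}\rceil$ and $\vartheta=\min\{r,1/4\}$. By Lemma 4.4, the resulting $\hat\alpha$ satisfies
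$$\|\hat\alpha-\alpha^*\|\le Cr,\qquad\|\hat\alpha\|_{H^j}\le Cr^{-6j}\quad(j=1,s).$$
Put $\rho'=\rho+r^{1-7s}$, so that $(\rho'/r)^{1/s}\ge r^{-7}$. Then $\|\alpha-\hat\alpha\|\le Cr$ and $\|\alpha-\hat\alpha\|_{H^s}\le C\rho'$. By (4.2),
$$\|\alpha\|_{H^1}\le\|\alpha-\hat\alpha\|_{H^1}+\|\hat\alpha\|_{H^1}\le Cr(\rho'/r)^{1/s}.$$
By Lemma 4.4 and (4.2), Step 1 applies with $\ell=\lceil C'(\rho'/r)^{1/s}\rceil$ for large $C'$. Hence $\|\mathcal K^{1/2}R\|\ge r^2/(C\rho')$. Since $\Delta\le Cr^2$ and $r^{1-7s}\le C\Delta^{-q}$, this proves (4.5). ∎

### 4.3 Proof of Theorem 4.1

Put $F(c)=\bar J(Sc)$, so that $\nabla F(c)=S^*R(Sc)$. Let $\varepsilon=\varepsilon_0K^{-q-2}$, where the constant $\varepsilon_0\in(0,1]$ is fixed in Step 5. Write
$$g_k=|\nabla F(c^k)|,\qquad r_k=\|R(Sc^k)\|,\qquad\Delta_k=F(c^k)-\bar V .$$

**Step 1. Initialisation.** The operator $\mathcal K_m$ is an average of $m$ independent copies of one random operator, so $\mathbb E\|\mathcal K_m-\mathcal K\|_{\rm HS}^2\le C/m$. By Chebyshev's inequality, with probability at least $1-C/(m\varepsilon^4)$,
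$$\|\mathcal K_m-\mathcal K\|\le\varepsilon^2,\qquad|w^0|^2\le Cm.\tag{4.6}$$
We work on this event. Then $\nabla F$ is $C$-Lipschitz, and we choose $\eta_0\le1$ so that (2.4) applies to $F$. Operator monotonicity of the square root also gives $\|\mathcal K_m^{1/2}-\mathcal K^{1/2}\|\le\varepsilon$.

**Step 2. Sampling errors and hidden weights.** Write $c^{k+1}=c^k-\eta(\nabla F(c^k)+e_k)$. Call iteration $k$ *good* if $|e_k|\le\varepsilon$ and $|w^{k+1}-w^k|\le1/K$. If iterations $0,\dots,k-1$ are good, then (2.1), (2.4) and the Cauchy–Schwarz inequality give
$$\Delta_k+\|Sc^k\|\le C,\qquad\eta\sum_{j<k}g_j^2\le C,\qquad|c^k|\le C\sqrt{1+\eta k},\qquad|w^k-w^0|\le1.\tag{4.7}$$
Each feature vector $m^{-1/2}((w^k_{n,j}\cdot\bar u)_+)_{j\le m}$ then has norm at most $C$. It is within $C/\sqrt m$ of its initial value, uniformly in $u\in\mathbb I$. Consequently,
$$|\alpha^{\theta^k}_n|\le C\sqrt K,\qquad\|\alpha^{\theta^k}-Sc^k\|\le C\sqrt{K/m}.\tag{4.8}$$

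Let $\hat p_n^i$ be (2.2) computed along particle $i$, with $g_{\mu^M}$ in place of $g_\mu$. Put $\hat r_n^i=\nabla L(\alpha_n^i)+B^\top\hat p_n^i$. The chain rule gives
$$\nabla_{c_{n,j}}\hat J=\frac h{M\sqrt m}\sum_i(w_{n,j}\cdot\bar I_n^i)_+\,\hat r_n^i,\qquad|\nabla_w\hat J|\le\frac{C|c|}{M\sqrt m}\sum_{i,n}|\hat r_n^i|.$$
With $\Gamma^i=\prod_{j=1}^N(1+|Z_j^i|)$, we have
$$|\hat p_n^i|+|p_n^i|\le C\Gamma^i,\qquad|\hat p_n^i-p_n^i|\le C\Gamma^i\,\mathcal W_2(\mu^M,\mu).$$

Let $\tilde d=\max\{5,(N+1)d\}$. For a law $\mu$ on $\mathbb R^{\tilde d}$, [13, Theorem 1] gives
$$\mathbb E\mathcal W_2^2(\mu^M,\mu)\le C\Big(\int|x|^8d\mu\Big)^{1/4}M^{-2/\tilde d}.$$
By (4.8), the moment factor is at most $CK$.

If $\hat p_n^i$ is replaced by $p_n^i$, then $\nabla_c\hat J$ becomes an average of independent terms, with total variance at most $CK/M$. By (4.8) and the bound on the feature vectors, its mean is within $C\sqrt{K/m}$ of $\nabla F(c^k)$. Therefore, conditionally on the past of the algorithm,
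$$\mathbb E|e_k|\le C\sqrt K\,\big(M^{-1/\tilde d}+m^{-1/2}\big),\qquad\mathbb E|w^{k+1}-w^k|\le CKm^{-1/2}.$$
By Markov's inequality and a union bound, the probability that (4.6) holds and some iteration is bad is at most $CK^3\varepsilon^{-1}(M^{-1/\tilde d}+m^{-1/2})$.

For suitable $p$ and $C_\pi$, it follows that (4.6) holds and all iterations are good with probability at least $1-\delta$. We may also arrange that $\|\alpha^{\theta^k}-Sc^k\|\le1/K$ for all $k\le K$. The rest of the proof is deterministic.

**Step 3. Lower bounds on the gradient.** Use the polar decomposition $S=\mathcal K_m^{1/2}O$, with $\|O\|\le1$, and put $\tilde\alpha^k=\mathcal K^{1/2}Oc^k$. Then
$$\|\tilde\alpha^k\|_{H^s}\le C|c^k|,\qquad\|\tilde\alpha^k-Sc^k\|\le C\varepsilon\sqrt K .$$
In particular, the $\tilde\alpha^k$ stay in a bounded subset of $\mathcal S$, and
$$g_k=\|\mathcal K_m^{1/2}R(Sc^k)\|\ge\|\mathcal K^{1/2}R(\tilde\alpha^k)\|-C\varepsilon\sqrt K .$$
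Apply Lemma 4.5 to $\tilde\alpha^k$. The right sides of (4.4) and (4.5) are Lipschitz in $r$ and $\Delta$ on bounded sets, uniformly in $\rho$. We obtain
$$g_k\ge\frac{r_k^{1+q}}{C(1+|c^k|)}-C\varepsilon\sqrt K,\tag{4.9}$$
and, under Assumption 2.3,
$$g_k\ge\frac{\Delta_k}{C(|c^k|+\Delta_k^{-q})}-C\varepsilon\sqrt K.\tag{4.10}$$

**Step 4. Proof of (i).** By (4.7) and (4.9),
$$\log(1+\eta k)\,\min_{j<k}r_j^{2+2q}\le\sum_{j<k}\frac{\eta\,r_j^{2+2q}}{1+\eta j}\le C\eta\sum_{j<k}g_j^2+C\varepsilon^2K^2\le C .$$
Theorem 3.1(i) and Lemma 4.3 give $\mathcal E(\alpha^{\theta^j})\le C(r_j^2+K^{-2})$. Since $1+q=2d_I+7$, part (i) follows.

**Step 5. Proof of (ii).** If $\Delta_j\ge1/K$, the first term on the right of (4.10) is at least $K^{-1-q}/C$. Fix $\varepsilon_0$ small enough that, for some constant $\nu>0$,
$$\Delta_j\ge1/K\quad\Longrightarrow\quad g_j\ge\frac{4\nu\Delta_j}{|c^j|+\Delta_j^{-q}}\ge2\varepsilon.\tag{4.11}$$

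Let $a\in[1/K,1]$, and suppose that $\Delta_j\ge a$ for all $j\le k$. Put
$$\rho_j=a^{-q}+\tfrac32\eta\sum_{i<j}g_i .$$
Since $|e_i|\le g_i/2$, we have $\rho_j\ge|c^j|+\Delta_j^{-q}$. Hence $g_j\ge4\nu\Delta_j/\rho_j$. By (2.4), for $j<k$,
$$\Delta_{j+1}\le\Delta_j-\tfrac38\eta g_j^2=\Delta_j-\tfrac14g_j(\rho_{j+1}-\rho_j)\le\Delta_j\Big(1-\nu\,\frac{\rho_{j+1}-\rho_j}{\rho_j}\Big)\le\Delta_j\Big(\frac{\rho_j}{\rho_{j+1}}\Big)^\nu .$$
Thus $a\le\Delta_0(\rho_0/\rho_k)^\nu$, which gives $\rho_k\le Ca^{-q-1/\nu}$. On the other hand,
$$\rho_{j+1}^2-\rho_j^2\ge3\eta\rho_jg_j\ge12\nu\eta a .$$
Combining these bounds, we find a constant $C_1\ge1$ such that
$$\eta k\le C_1a^{-1/\gamma},\qquad\gamma=(1+2q+2/\nu)^{-1}.$$

Now take $a=(2C_1/(\eta k))^\gamma$, which is at least $1/K$. If $a\le1$, the last bound fails, so $\Delta_j<a$ for some $j\le k$. Then (2.4) gives $\Delta_k\le a+K\varepsilon^2\le2a$. If $a>1$, then $\Delta_k\le Ca$ by (4.7).

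Since $|\bar J(\alpha^{\theta^k})-F(c^k)|\le C/K$, the first bound in (ii) follows from (3.1). For the second, use Proposition 2.3 together with
$$\|\alpha^{\theta^k}\|\le\|\alpha^*\|+1+\|\alpha^{\theta^k}-\alpha^*\|^2,$$
noting that $\|\alpha^*\|$ is bounded independently of the grid. ∎

## 5 Detailed Proofs

### 5.1 Proofs in Section 2

**Proof of Lemma 2.2.** The martingale term is a stochastic integral with a piecewise constant integrand. By the Burkholder–Davis–Gundy inequality, $\mathbb E_j|y_{[n]}|^r$ is bounded by the asserted right side plus $C\,\mathbb E_j(h\sum_{i=j}^{n-1}|y_{[i]}|^2)^{r/2}$. For $r=2$, apply Gronwall's lemma. For $r=1$, first use
$$\Big(h\sum_{i=j}^{n-1}|y_{[i]}|^2\Big)^{1/2}\le\vartheta|y_{[n]}|+\vartheta^{-1}h\sum_{i=j}^{n-1}|y_{[i]}|$$
with small $\vartheta$, and absorb the first term. ∎

**Proof of Proposition 2.3.** Let $\alpha\in\mathcal A^\pi$, and let $\omega$ be the largest oscillation of $\mathcal X$ on a grid interval. We estimate the drift by Cauchy–Schwarz. Since $\sigma$ is bounded, the exponential martingale inequality applies on each of the $N$ intervals. Together these give $\|\omega\|_2\le C(1+\|\alpha\|)\varepsilon_h$.

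For $t\in[t_n,t_{n+1}]$ and $\varphi\in\{b,\sigma\}$,
$$|\varphi(t,\mathcal X)-\varphi(t_n,X_{[n]})|\le C\Big(\omega+\sqrt h\,(1+\|\mathcal X\|_\infty)+\max_{i\le n}|\mathcal X_{t_i}-X_i|\Big).$$
Doob's inequality and Gronwall's lemma yield $\mathbb E\|\mathcal X-X\|_\infty^2\le C(1+\|\alpha\|)^2\varepsilon_h^2$. As $G$ is Lipschitz, the first assertion follows. By coercivity, nearly optimal controls are bounded in norm, so $V\le\bar V+C\varepsilon_h$.

For the converse we use a delayed variant of the averaging argument of [4]. Given $\alpha\in\mathcal A$, set
$$\alpha^h_0=0,\qquad\alpha^h_n=h^{-1}\int_{t_{n-1}}^{t_n}\alpha_t\,dt\quad(1\le n<N).\tag{5.1}$$
Then $\alpha^h\in\mathcal A^\pi$ and $\|\alpha^h\|\le\|\alpha\|$. By Jensen's inequality and $L\ge0$, the control cost does not increase. Also,
$$\sup_t\Big|\int_0^t(\alpha_r-\alpha^h_r)\,dr\Big|^2\le Ch\int_0^T|\alpha_r|^2dr .$$
Stability of the state equation gives $J(\alpha^h)\le J(\alpha)+C\sqrt h\,\|\alpha\|$. Taking $\alpha$ nearly optimal, we get $\bar V\le V+C\varepsilon_h$. ∎

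**Proof of Proposition 2.4.** By induction and dominated convergence, $(X^{\alpha+r\beta}-X^\alpha)/r$ converges in $L^2$ as $r\to0$. The limit $\dot X$ satisfies
$$\dot X_0=0,\qquad\dot X_{[n+1]}=D\Psi_n\dot X_{[n]}+(0,hB\beta_n).$$
By Assumption 2.1(iii), the derivative of the term $G$ is
$$\mathbb E\,Dg_\mu(X)[\dot X]=h\sum_n\mathbb E[p_n\cdot B\beta_n].$$
This identifies the Gateaux gradient.

For (2.3), use primes for quantities associated with $\alpha'$. Fix a unit vector $v$, and put $\chi=|X-X'|$ and $y=D\Psi_{N-1}\cdots D\Psi_{n+1}(0,\dots,0,v)$. Lemma 2.2 with $r=2$ gives $\mathbb E_n|y'|^2\le C$. The difference $y-y'$ satisfies that lemma with sources bounded by $C\chi|y'|$. The case $r=1$ therefore gives $\mathbb E_n|y-y'|\le C\,\mathbb E_n[\chi|y'|]$. Hence
$$|\mathbb E_n[p_n-p_n']\cdot v|\le C\,\mathbb E_n\big[(\chi+\mathcal W_2(\mu,\mu'))|y'|\big]\le C\big((\mathbb E_n\chi^2)^{1/2}+\|\chi\|_2\big).$$
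Take the supremum over $v$, and use $\|\chi\|_2\le Ch\sum_i\|\alpha_i-\alpha_i'\|_2$. This proves (2.3). The Gateaux gradient is thus Lipschitz, so it is a Fréchet gradient. ∎

### 5.2 Proofs in Section 3

**Proof of Corollary 3.2.** Part (i) follows from (2.4) and (3.1).

For (ii), suppose that $J(\alpha)>V$, and define $\alpha^h$ by (5.1). Then $\alpha^h\to\alpha$ in $\mathcal A$. Continuity of $J$ and Proposition 2.3 give $\bar J(\alpha^h)-\bar V\to J(\alpha)-V$. For $r>0$ and small $h$, put
$$\beta^h=\alpha^h-r\,\nabla\bar J(\alpha^h)/\|\nabla\bar J(\alpha^h)\|.$$
By (3.1) and Proposition 2.4,
$$\bar J(\beta^h)\le\bar J(\alpha^h)-r\sqrt{(\bar J(\alpha^h)-\bar V)/C}+Cr^2.$$
As $h\to0$, we have $\|\beta^h-\alpha\|\to r$ and $J(\beta^h)-\bar J(\beta^h)\to0$. Thus
$$\liminf_{h\to0}\frac{J(\alpha)-J(\beta^h)}{\|\beta^h-\alpha\|}\ge\sqrt{(J(\alpha)-V)/C}-Cr .$$
Let $r\to0$. ∎

### 5.3 Proofs in Section 4

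**Proof of Lemma 4.3.** Fix $n$, and replace only $\tilde U_n$ by an independent $\mathcal G$-measurable copy. Denote the resulting input and control by $I_n'$ and $\alpha'$. Viewing $R_n=R_n(\alpha)$ as a function on $\mathbb I$, we have
$$R_n(I_n)-R_n(I_n')=\nabla L(\alpha_n)-\nabla L(\alpha_n')+B^\top\mathbb E[p_n(\alpha)-p_n(\alpha')\,|\,I_n,I_n'].$$
The two controls differ only at step $n$. By (2.3), the last term has $L^2$ norm at most $Ch\|\alpha_n-\alpha_n'\|_2$, with $C=C(\lambda,\Lambda,T)$. If $Ch_0\le\lambda/2$, strong convexity of $L$ gives
$$\tfrac\lambda2\|\alpha_n-\alpha_n'\|_2\le2\|R_n\|_2 .$$
Put $\bar\alpha_n=\mathbb E[\alpha_n|Z_0,\dots,Z_n]$. By Jensen's inequality, $\|\alpha-\bar\alpha\|\le(4/\lambda)\|R(\alpha)\|$.

The control $\bar\alpha$ uses no padding. Hence $\nabla_n\bar J(\bar\alpha)$ is a function of $Z_0,\dots,Z_n$, and $\nabla\bar J(\bar\alpha)=R(\bar\alpha)$. Since both gradients are Lipschitz,
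$$\|\nabla\bar J(\alpha)\|\le\|R(\alpha)\|+C\|\alpha-\bar\alpha\|\le C\|R(\alpha)\|.\qquad∎$$

**Proof of Lemma 4.4.** Divide $[0,1]$ into $\ell$ equal intervals. Resample every coordinate of every $U_j$ and $\tilde U_j$, independently and uniformly within its own interval. Use primes for the system driven by the resampled variables. It has the same law as the original system, so $\mu'=\mu$. For any $\phi\in L^2(\mathbb I)$,
$$\|\phi(I_n)-\phi(I_n')\|_2^2=2\|(I-P_\ell)\phi\|_{L^2(\mathbb I)}^2.\tag{5.2}$$

**Step 1. The noise.** Clip a scalar Gaussian coordinate at $\pm a$, where $a\ge1$. This changes it by at most $C/a$ in $L^2$. The clipped quantile function is monotone, so its oscillations over the $\ell$ intervals sum to at most $2a$. Resampling therefore changes the clipped variable by at most $2a/\sqrt\ell$ in $L^2$. Taking $a=\ell^{1/4}$ gives
$$\|Z_j-Z_j'\|_2\le C\ell^{-1/4}.$$

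**Step 2. The state.** Put $\chi_n=|X_{[n]}-X'_{[n]}|$. Then $\chi_0\le C|Z_0-Z_0'|$ and, since $\sigma$ is bounded,
$$\chi_{n+1}\le C(1+|Z_{n+1}|)\chi_n+C|\alpha_n-\alpha_n'|+C|Z_{n+1}-Z_{n+1}'|.$$
As $Z_{n+1}$ is independent of $\chi_n$, it follows that
$$\|\chi_N\|_2\le C\big(\|\alpha-\alpha'\|+\ell^{-1/4}\big).$$
For $\alpha=\alpha^*$, the Lipschitz feedback gives $|\alpha_n-\alpha_n'|\le C\chi_n$. The same recursion then yields $\|\chi_N\|_2\le C\ell^{-1/4}$. With (5.2), this proves the second assertion.

**Step 3. The gradient.** Put $\Gamma_n=\prod_{j>n}(1+|Z_j|+|Z_j'|)$. Changing the factors of (2.2) one at a time gives
$$|p_n-p_n'|\le C\Gamma_n\Big(\chi_N+\max_j|Z_j-Z_j'|\Big).$$
The variable $\Gamma_n$ is square integrable and independent of $(I_n,I_n')$. The conditional Cauchy–Schwarz inequality therefore gives
$$\big\|\mathbb E[p_n-p_n'\,|\,I_n,I_n']\big\|_2\le C\big(\|\alpha-\alpha'\|+\ell^{-1/4}\big).$$
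The input $I_n'$ is generated from $I_n$ and independent randomness, so $\mathbb E[p_n|I_n,I_n']=\mathbb E[p_n|I_n]$. The symmetric identity holds for $p_n'$. Since $\nabla L$ is Lipschitz,
$$\|R_n(I_n)-R_n(I_n')\|_2\le C\big(\|\alpha-\alpha'\|+\ell^{-1/4}\big).$$
The first assertion follows from (5.2). ∎
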